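# A SHORT PROOF OF FINITENESS FOR THE NGHIA–HIEU METHOD IN REVERSE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this note is the reverse convex program

$$\text{(P)}\qquad \text{Minimize } f(x)=\langle c,x\rangle \quad\text{subject to}\quad x\in D,\quad g(x)\le 0,$$

where $D\subset R^n$ is compact and convex, and $g$ is a finite concave function on $R^n$. We suppose throughout that (P) has a feasible point, and write $f^*$ for its optimal value. Given $\varepsilon,\theta>0$, a point $x$ is an *$(\varepsilon,\theta)$-solution* if

$$x\in D,\qquad g(x)\le\theta,\qquad f(x)\le f^*+\varepsilon .$$

Background on (P) and on methods for solving it can be found in [2], [4], [9]. Nghia and Hieu [6] combined bisection of the objective value with outer approximation of $D$. Their main result [6, Theorem 4] says that this algorithm is finite and that its output is an $(\varepsilon,\theta)$-solution. Their proof compares volumes of cones to show that trial points come close to $D$. That argument is used twice: first to exclude an infinite run of rejected projections, and then, together with the convergence of the upper bounds, to exclude infinitely many accepted ones.

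We replace all these steps by one inequality for a triangle. It shows that once a trial point satisfies $g\le0$, no later trial point comes within a fixed distance of it. The proof uses no volumes, limits or subsequences. It needs only the continuity of $g$, and it dispenses with the assumption of [6] that $D$ has interior points.

The idea that a cut keeps later points away from the point cut off goes back to Cheney and Goldstein [3] and Kelley [5], and underlies Tuy's convergence principle [8]. The closest arguments known to us are the packing arguments of Ararat, Ulus and Umer [1] for nearest-point cuts and of Pirani [7, Section 7] for gradient cuts. They count points at which the approximation error exceeds a fixed tolerance. The algorithm of [6] also makes arbitrarily shallow cuts, so such a count must be followed by a separate study of the upper bounds. Our contribution is to observe that the standard projection inequality, with both of its terms kept, handles the cuts and the upper bounds at once.

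Section 2 recalls the algorithm and Section 3 contains the proof. Two details of the statement in [6] need care: projections must be tested with the tolerance $\theta$, and a run may stop without having recorded any point, in which case every feasible point is a solution. The examples of Section 4 show that neither detail can be ignored.

## 2. THE ALGORITHM

In the following description, any quantity not mentioned in a case keeps its value.

**MAIN ALGORITHM** ([6, Section 4]).

*Initialization.* Fix $\varepsilon,\theta>0$ and a polytope $S_0\supset D$. Take

$$\gamma_0=\min\{f(x):x\in D\},\qquad \beta_0\ge\max\{f(x):x\in S_0\}.$$

(In [6], $\beta_0$ equals this maximum.)

*Iteration* $k=0,1,2,\dots$ Stop if $\beta_k-\gamma_k\le\varepsilon$. If not, put $\alpha_k=\frac12(\beta_k+\gamma_k)$ and choose a *trial point*

$$x^k\in\arg\min\{g(x):x\in S_k,\ f(x)\le\alpha_k\}.\tag{1}$$

A. If $g(x^k)>0$, put $\gamma_{k+1}=\alpha_k$.

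B. If $g(x^k)\le0$ and $x^k\in D$, put $\beta_{k+1}=f(x^k)$ and record $x^\varepsilon=x^k$.

C. If $g(x^k)\le 0$ and $x^k\notin D$, let $z^k$ be the point of $D$ nearest to $x^k$, and put

$$S_{k+1}=S_k\cap\{x:\langle x^k-z^k,\,x-z^k\rangle\le0\}.\tag{2}$$

If moreover $g(z^k)\le\theta$, put $\beta_{k+1}=\min\{\beta_k,f(z^k)\}$, and record $x^\varepsilon=z^k$ when this minimum is $f(z^k)$.

By the usual characterization of the nearest point of a convex set, the half-space in (2) contains $D$. Hence

$$D\subset S_{k+1}\subset S_k,\qquad \beta_{k+1}\le\beta_k,\qquad \gamma_{k+1}\ge\gamma_k .$$

In particular $\alpha_k\ge\gamma_0$, so the compact set in (1) is nonempty and $x^k$ exists.

In case B we put $z^k=x^k$. The rules of case C then reproduce those of case B, because the cut (2) is vacuous, $g(z^k)\le 0$ and $f(z^k)\le\alpha_k<\beta_k$. We may therefore treat the two cases as one.

*Remark 1.* In our copy of [6] the test in case C is displayed as $g(z^k)\le0$. The proof given there uses the test $g(z^k)\le\theta$, which also appears in the worked example and is evidently the one intended. With threshold $0$ the algorithm need not stop (Example 1).

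## 3. FINITENESS OF THE ALGORITHM

**THEOREM.** *Let (P) be feasible and let $\varepsilon,\theta>0$. Then the Main Algorithm stops after finitely many iterations, and the last recorded point $x^\varepsilon$ is an $(\varepsilon,\theta)$-solution of (P). If no point has been recorded, then $\beta_0\le f^*+\varepsilon$ and every feasible point of (P) is an $(\varepsilon,\theta)$-solution.*

Since $f$ and $g$ are uniformly continuous on $S_0$, we can fix $\delta>0$ such that, for $x,y\in S_0$,

$$\|x-y\|\le\delta\quad\Longrightarrow\quad |g(x)-g(y)|\le\theta\ \text{ and }\ |f(x)-f(y)|\le\varepsilon/2.\tag{3}$$

The Theorem rests on the following fact.

**LEMMA.** *If $x^j$ and $x^k$ are trial points with $j<k$ and $g(x^j)\le0$, then $\|x^j-x^k\|>\delta$.*

*Proof.* As $x^k\in S_{j+1}$, we have $\langle x^j-z^j,x^k-z^j\rangle\le0$, that is,

$$\|x^j-z^j\|^2+\|x^k-z^j\|^2\le\|x^j-x^k\|^2 .$$

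So if $\|x^j-x^k\|\le\delta$, then $z^j$ lies within $\delta$ of both $x^j$ and $x^k$. By (3), its closeness to $x^j$ gives $g(z^j)\le g(x^j)+\theta\le\theta$. Thus $z^j$ passed the test, and $\beta_k\le\beta_{j+1}\le f(z^j)$. Its closeness to $x^k$ now gives

$$\beta_k\le f(z^j)\le f(x^k)+\frac\varepsilon2\le\frac{\beta_k+\gamma_k}{2}+\frac\varepsilon2 .$$

Hence $\beta_k-\gamma_k\le\varepsilon$, and the algorithm would have stopped before producing $x^k$. □

*Proof of the Theorem.* By the Lemma, the trial points of cases B and C are more than $\delta$ apart. They lie in the bounded set $S_0$, so these cases occur finitely often. Case A also occurs finitely often, since it halves the gap $\beta_k-\gamma_k$, which never increases. The algorithm therefore stops at some iteration $K$.

When case A occurs, (1) and $D\subset S_k$ show that no feasible point has $f(x)\le\alpha_k$, so $\gamma_{k+1}\le f^*$. As $\gamma_0\le f^*$ too, we obtain

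$$\beta_K\le\gamma_K+\varepsilon\le f^*+\varepsilon .$$

By construction the last recorded point satisfies $x^\varepsilon\in D$, $g(x^\varepsilon)\le\theta$ and $f(x^\varepsilon)=\beta_K$, so it is an $(\varepsilon,\theta)$-solution. If nothing was recorded, then $f(x)\le\beta_0=\beta_K\le f^*+\varepsilon$ for all $x\in D$. □

*Remark 2.* The possibility that nothing is recorded is not discussed in [6]. The Theorem gives two ways to guarantee an output. One may initialize $x^\varepsilon$ as any feasible point, such as the minimizer of $g$ over $D$ used in [6, Section 2]; this changes no iteration. Alternatively one may take $\beta_0>\max_{S_0}f+\varepsilon$, and then a point is always recorded, with no feasible point needed in advance.

*Remark 3.* The proof also bounds the number of iterations. Let $M=\beta_0-\gamma_0>\varepsilon$ and let $\Delta$ be the diameter of $S_0$. Case A occurs at most $\lceil\log_2(M/\varepsilon)\rceil$ times. The balls of radius $\delta/2$ about the trial points of cases B and C are disjoint and lie in one ball of radius $\Delta+\delta/2$. Consequently

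$$K\le\left\lceil\log_2\frac M\varepsilon\right\rceil+\left(1+\frac{2\Delta}{\delta}\right)^n .$$

If $c\ne0$ and $L>0$ is a Lipschitz constant for $g$ on $S_0$, one can take $\delta=\min\{\theta/L,\ \varepsilon/(2\|c\|)\}$.

## 4. ILLUSTRATIVE EXAMPLES

These examples concern Remarks 1 and 2 and play no part in the proof. Both satisfy the assumptions of [6], and in both we take $\beta_0=\max_{S_0}f$.

*Example 1.* Let $D$ be the unit disc in $R^2$, and let

$$f(x)=x_2-x_1,\qquad g(x)=1-x_1,\qquad \varepsilon=0.5 .$$

The only feasible point is $(1,0)$. Write $u(t)=(\cos t,\sin t)$ and $t_k=\frac{\pi}{12}\left(-\frac12\right)^k$. Let $S_0$ be the square circumscribed about $D$ with two sides touching it at $u(-\pi/6)$ and $u(\pi/3)$. Then $\gamma_0=-\sqrt2$ and $\beta_0\ge\sqrt2$, so $\alpha_0\ge0$ and $\beta_0-\gamma_0>\varepsilon$.

Suppose that at iteration $k$ the bounds still have their initial values, and that $S_k$ has adjacent sides touching $D$ at $u(-2t_k)$ and $u(4t_k)$. This holds for $k=0$. These sides meet at the vertex $u(t_k)/\cos 3t_k$. Since $(1,0)$ is a positive combination of their normals, this vertex is the unique minimizer of $g$ on $S_k$. It has $f<0\le\alpha_k$, so it is $x^k$. Its first coordinate exceeds $1$, so case C occurs, with

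$$z^k=u(t_k),\qquad g(z^k)=1-\cos t_k>0 .$$

After the cut, $S_{k+1}$ has adjacent sides touching $D$ at $u(t_k)=u(-2t_{k+1})$ and $u(-2t_k)=u(4t_{k+1})$.

With the test $g(z^k)\le0$, induction shows that the bounds never change, and the algorithm runs forever. With the test $g(z^k)\le\theta=0.01$, the point $z^0$ is rejected and $z^1\approx(0.991,-0.131)$ is recorded. Then $\beta_2-\gamma_2\approx0.292$, and the algorithm stops with the $(0.5,\,0.01)$-solution $z^1$.

*Example 2.* Let $D=S_0=[0,1]$, $f(x)=x$ and $g(x)=1-x$. Then $\beta_0=f^*=1$. Every trial point is $x^k=\alpha_k<1$, so only case A occurs, and the algorithm stops without recording a point.
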